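\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,fullpage}
\usepackage{hyperref}

\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\fro}[1]{\lVert #1 \rVert_F}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\Xo}{X^*}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\title{A Rank-Counting Proof that Matrix Sensing\\ Has No Spurious Local Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Bhojanapalli, Neyshabur and Srebro that
factorized matrix sensing has no spurious local minima under restricted isometry.
It combines a rank-one test of the Hessian with a comparison of the traces of two
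projections. One more paragraph reaches the optimal isometry constant $1/2$.
The guarantees for saddle points, approximate low rank and noise follow from the
same inequalities. The noise bound as originally printed is false, and we prove it
with the correct rate.
\end{abstract}

\section{Introduction}\label{sec:intro}

Matrix sensing asks for a p.s.d.\ matrix $\Xo\in\R^{n\times n}$ of rank at most $r$,
given measurements $y=\calA(\Xo)+w\in\R^m$, where $\calA$ is linear and $w$ is noise.
A common method is to run local search on
\begin{equation}\label{eq:prob}
  \underset{U\in\R^{n\times r}}{\text{minimize}}\quad f(U)=\|\calA(UU^\top)-y\|^2 .
\end{equation}
Although $f$ is not convex, Bhojanapalli, Neyshabur and Srebro
\cite[Theorem 4.1]{bns} showed that if $w=0$ and $\calA$ has restricted isometry
constant $\delta<1/5$, then every local minimum satisfies
$UU^\top=\Xo$.\footnote{Statements and numbering refer to the May 2016 arXiv text of
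\cite{bns}. The result is also quoted with restricted isometry of order $4r$
(see \cite{zhang}). Order $2r$ suffices here.}

This paper reduces the proof to one chain of inequalities. Split the error
$E=UU^\top-\Xo$ into its restrictions to the kernel and to the range of $\Xo$, and let
$\alpha$ and $\beta$ be their Frobenius norms. At a local minimum of the noiseless
problem we show that
\[
  (1-\delta)(\alpha^2+\beta^2)\;\le\;\tfrac1m f(U)\;\le\;(1+\delta)\,\alpha\beta .
\]
For $\delta<1/3$ this forces $E=0$, which contains the theorem of \cite{bns}.
Improving the lower bound extends the conclusion to all $\delta<1/2$.

We also obtain the other three landscape theorems of \cite{bns}, under weaker
assumptions. One of them needs a correction. The noisy bound of
\cite[Theorem 3.1]{bns} is of order $\sigma_w\sqrt{\log(n)/m}$, and
Section~\ref{sec:necessity} gives a counterexample to it. We prove that statement with
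$\log n$ replaced by $nr$, which is the best possible order.

\paragraph{Related Work}
The conclusions below are known up to constants; the contribution is the proof.
Earlier proofs follow three routes.

The first aligns a factor $U^*$ of $\Xo$ with $U$ by an optimal rotation $R$ and studies
the Hessian along $\Delta=U-U^*R$. This is the route of \cite{bns}. Its streamlined form,
due to Ge, Jin and Zheng \cite{gjz}, is the standard short proof, and recent work
still builds on it \cite{mcrae}. It needs the solution of the Procrustes problem, an identity
for the Hessian along $\Delta$, and the quartic inequality
$\fro{\Delta\Delta^\top}^2\le2\fro{E}^2$. It reaches $\delta<1/5$. We use none of these
three steps, and never factor $\Xo$.

The second route is the closest to ours. Ha, Liu and Barber \cite{hlb} showed that second
order critical points of the rectangular factorization are fixed points of the
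singular value projection algorithm of \cite{jmd}. Analyzing these fixed points gives
$\delta<1/3$. H.~Zhang, Bi and Lavaei \cite{zbl} obtained the constant $1/3$ in the
p.s.d.\ case, and T.~Zhang \cite{tzhang} carried the fixed point analysis of the
rectangular case to $1/2$. Our Lemma~\ref{lem:second} comes from \cite{hlb,zbl}, and its
rank-deficient case goes back to \cite{bm,jbas}. What we remove is the passage through a
second algorithm and through best low-rank approximation. A trace count,
Lemma~\ref{lem:count}, takes its place.

The third route, of R.~Y.~Zhang \cite{zhang}, first established the sharp constant $1/2$
for all ranks. It poses the search for a counterexample as a semidefinite program, bounds
the dual in closed form, proves a generalization of the Eckart--Young theorem, and ends
with a case analysis in two parameters. It also gives better constants when
$\rank(\Xo)<r$, and McRae and Zhang \cite{mz} extend these results to nuclear norm
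penalties. We do not treat either refinement.

The trace count has classical ancestors. It is a $\sin\Theta$ estimate in the manner of
Davis and Kahan \cite{dk}. It is also the matrix form of an observation used in sparse
recovery (e.g.\ \cite{foucart}): a guessed support of full size has at least as many wrong
entries as missing ones. We have not seen the resulting product bound
\eqref{eq:upper}, or the derivation of $1/2$ from it, in earlier work, although we have
not compared them with the proofs in \cite{mz,tzhang}.

\medskip
\noindent{\bf Notation.}
We write $\ip{Y}{Z}=\tr(Y^\top Z)$. The norms $\fro{\cdot}$, $\|\cdot\|_2$ and $\|\cdot\|_*$
are Frobenius, spectral and nuclear. The column space of $Y$ is $\col(Y)$, and its $i$th
largest singular value is $\sigma_i(Y)$. For an orthogonal projection $P$ we put
$P_\perp=I-P$.

\section{Formulation and Assumptions}\label{sec:prelim}

Let $\calA(Y)_i=\ip{A_i}{Y}$ for $i=1,\dots,m$. We apply $\calA$ only to symmetric
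matrices, so we may replace each $A_i$ by its symmetric part. Put
\[
  \ip{Y}{Z}_\calA=\frac1m\sum_{i=1}^m\ip{A_i}{Y}\ip{A_i}{Z},
  \qquad \|Y\|_\calA^2=\ip{Y}{Y}_\calA .
\]

\begin{definition}[Restricted Isometry Property \cite{rfp}]
The operator $\calA$ satisfies $(2r,\delta)$-RIP if every symmetric $Y$ of rank at most
$2r$ obeys
\[
  (1-\delta)\fro{Y}^2\le\|Y\|_\calA^2\le(1+\delta)\fro{Y}^2 .
\]
\end{definition}

The assumption in \cite{bns} includes non-symmetric $Y$, and so implies this one.
Throughout, $\Xo$ is p.s.d. We measure the noise by
\[
  \eps(w)=\max\Big\{\tfrac1m\,w^\top\calA(Y)\;:\;Y=Y^\top,\ \rank(Y)\le2r,\ \fro{Y}\le1\Big\}.
\]
The only properties of a local minimum that we use are $\nabla f(U)=0$ and
$\nabla^2f(U)\succeq0$.

\section{Main Results}\label{sec:main}

We begin with noisy measurements of a matrix of low rank.

\begin{thm}\label{thm:noise}
Let $y=\calA(\Xo)+w$ with $\rank(\Xo)\le r$, and let $\calA$ satisfy $(2r,\delta)$-RIP
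with $\delta<1/2$. Then every local minimum $U$ of $f$ satisfies
\begin{equation}\label{eq:det}
  \fro{UU^\top-\Xo}\le\frac{5\,\eps(w)}{3(1-2\delta)} .
\end{equation}
If the $w_i$ are i.i.d.\ $\mathcal N(0,\sigma_w^2)$, then with probability at least
$1-2e^{-0.8n}\ge1-10/n^2$, all local minima satisfy
\begin{equation}\label{eq:gauss}
  \fro{UU^\top-\Xo}\le\frac{15}{1-2\delta}\sqrt{\frac{nr}{m}}\;\sigma_w .
\end{equation}
\end{thm}

For $\delta<1/10$ the leading factor in \eqref{eq:gauss} is below $20$. This gives
\cite[Theorem 3.1]{bns} with its constant and its probability, and with $nr$ in place of
$\log n$. The rate is the one familiar from convex recovery \cite{cp}.
The case $w=0$ is proved in Section~\ref{sec:exact}, and the few lines needed for noise
are in Appendix~\ref{app:noise}.

The same argument bounds the curvature at the remaining critical points.

\begin{thm}[Strict saddle]\label{thm:saddle}
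In the setting of Theorem~\ref{thm:noise} with $w=0$, suppose that $\nabla f(U)=0$ and
$UU^\top\ne\Xo$. Then $\Xo\neq0$ and
\[
  \lambda_{\min}\Big[\tfrac1m\nabla^2f(U)\Big]\le-3(1-2\delta)\,\sigma_+ ,
\]
where $\sigma_+\ge\sigma_r(\Xo)$ is the smallest nonzero eigenvalue of $\Xo$.
\end{thm}

This contains \cite[Theorem 3.2]{bns}, which gives $-\frac45\sigma_r(\Xo)$ for
$\delta<1/10$. In \cite{bns} that bound is fed into the convergence theory of \cite{ghjy}
for stochastic gradient descent. We do not revisit that application.

\medskip
{\bf RIP Requirement:}
The constant $1/2$ cannot be increased; see Example 1 in Section~\ref{sec:necessity}.

\paragraph{Extension to Approximate Low Rank}
Since \eqref{eq:det} holds for every $w$, the tail of $\Xo$ can be treated as noise.
This gives \cite[Theorem 3.4]{bns}, which is stated there for $\delta<1/100$.

\begin{thm}\label{thm:high}
Let $y=\calA(\Xo)$ with $\Xo$ of any rank, and let $\Xo_r$ be a best rank-$r$
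approximation of $\Xo$. If $\calA$ satisfies $(2r,\delta)$-RIP with $\delta\le1/5$, then
every local minimum $U$ of $f$ satisfies
\[
  \fro{UU^\top-\Xo}\le4\big(\fro{\Xo-\Xo_r}+\delta\|\Xo-\Xo_r\|_*\big).
\]
\end{thm}

\section{Proof for the Noiseless Case}\label{sec:exact}

\begin{thm}\label{thm:exact}
Let $y=\calA(\Xo)$ with $\rank(\Xo)\le r$, and let $\calA$ satisfy $(2r,\delta)$-RIP with
$\delta<1/2$. Then every local minimum $U$ of $f$ satisfies $UU^\top=\Xo$.
\end{thm}

Let $P$ and $Q$ be the orthogonal projections onto $\col(U)$ and $\col(\Xo)$, and put
\[
  X=UU^\top,\qquad E=X-\Xo,\qquad \lambda=\lambda_{\min}(U^\top U),\qquad
  \alpha=\fro{EQ_\perp},\qquad\beta=\fro{EQ},
\]
so that $\fro{E}^2=\alpha^2+\beta^2$. Let $S=\frac1m\sum_i(\ip{A_i}{X}-y_i)A_i$. This matrix
is symmetric, and $\ip{S}{Y}=\ip{E}{Y}_\calA$ when $w=0$. The lemmas of this section hold
for every $w$.

\subsection{First order optimality}

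Expanding the square in \eqref{eq:prob} gives, for any $D\in\R^{n\times r}$,
\begin{equation}\label{eq:expand}
  \frac{f(U+tD)-f(U)}{m}
  =4t\ip{SU}{D}+t^2\Big(2\ip{S}{DD^\top}+\|UD^\top+DU^\top\|_\calA^2\Big)+O(t^3).
\end{equation}
So $SU=0$ at a critical point, and hence
\begin{equation}\label{eq:first}
  SX=0,\qquad S=P_\perp SP_\perp .
\end{equation}

\subsection{Second order optimality}

We test the Hessian only on rank-one perturbations of the weakest direction of $U$.

\begin{lem}[Second order condition \cite{hlb,zbl}]\label{lem:second}
At a local minimum, $S\succeq-(1+\delta)\lambda P_\perp$.
\end{lem}

\begin{proof}
Choose a unit vector $q$ with $\|Uq\|^2=\lambda$. For $v\perp\col(U)$, take $D=vq^\top$.
Then $DD^\top=vv^\top$, while $UD^\top+DU^\top=(Uq)v^\top+v(Uq)^\top$ has rank at most $2$
and squared Frobenius norm $2\lambda\|v\|^2$. By RIP, the coefficient of $t^2$ in
\eqref{eq:expand} is at most
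\begin{equation}\label{eq:second}
  2\,v^\top Sv+2(1+\delta)\lambda\|v\|^2 .
\end{equation}
This must be nonnegative, and $S=P_\perp SP_\perp$ gives the claim.
\end{proof}

The next lemma is where the rank of $\Xo$ is compared with that of $U$. If $U$ has full
rank and misses some of $\col(\Xo)$, then at least as much of $\col(U)$ lies outside
$\col(\Xo)$, and this shows up in $\alpha$.

\begin{lem}[Rank counting]\label{lem:count}
For every $U$, we have $\lambda\ip{P_\perp}{\Xo}\le\alpha\beta$.
\end{lem}

\begin{proof}
We may assume $\lambda>0$. Then $\tr Q\le r=\tr P$, so
\[
  \fro{P_\perp Q}^2=\tr Q-\tr(PQ)\le\tr P-\tr(PQ)=\fro{PQ_\perp}^2 .
\]
The nonzero eigenvalues of $X$ are at least $\lambda$, and $XQ_\perp=EQ_\perp$, so
$\lambda\fro{PQ_\perp}\le\fro{XQ_\perp}=\alpha$. Since $P_\perp EQ=-P_\perp\Xo$, the
Cauchy--Schwarz inequality gives
\[
  \lambda\ip{P_\perp}{\Xo}=-\lambda\ip{P_\perp Q}{EQ}\le\lambda\fro{P_\perp Q}\,\beta
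  \le\alpha\beta.\qedhere
\]
\end{proof}

At a local minimum, \eqref{eq:first}, the two lemmas and $\Xo\succeq0$ combine to give
\begin{equation}\label{eq:upper}
  \ip{S}{E}=-\ip{S}{\Xo}\le(1+\delta)\lambda\ip{P_\perp}{\Xo}\le(1+\delta)\,\alpha\beta .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:exact} for $\delta<1/3$]
The matrix $E$ has rank at most $2r$. By RIP and \eqref{eq:upper},
\[
  (1-\delta)\fro{E}^2\le\|E\|_\calA^2=\ip{S}{E}\le(1+\delta)\,\alpha\beta
  \le\frac{1+\delta}{2}\fro{E}^2 .
\]
Thus $(1-3\delta)\fro{E}^2\le0$, and $E=0$.
\end{proof}

The proof of \cite[Theorem 4.1]{bns}, which assumes $\delta<1/5$, is now complete.

\subsection{The sharp constant}

Because $SX=0$, the pairing $\ip{S}{E}$ does not see the component $EQ_\perp=XQ_\perp$.
We may therefore reweight that component before applying RIP. Let
\[
  Y=\text{the symmetric part of }\;EQ+4EQ_\perp=E+3XQ_\perp,
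  \qquad K=4\alpha^2+\beta^2 .
\]
We use the usual polarization bound \cite{candes}. If $Z,Z'$ are symmetric and $Z\pm Z'$
both have rank at most $2r$, then applying RIP to these two matrices and subtracting gives
\begin{equation}\label{eq:polar}
  \big|\ip{Z}{Z'}_\calA-\ip{Z}{Z'}\big|\le\tfrac\delta2\big(\fro{Z}^2+\fro{Z'}^2\big).
\end{equation}

\begin{lem}[Reweighting]\label{lem:weight}
At a critical point, $\rank(Y)\le2r$ and
\[
  \ip{S}{Y}=\ip{S}{E},\qquad 4\fro{E}^2+\fro{Y}^2\le5K,\qquad
  \ip{E}{Y}_\calA\ge\big(1-\tfrac54\delta\big)K .
\]
\end{lem}

\begin{proof}
The columns of $E$ and of $Y=E+3X-\frac32(XQ+QX)$ lie in $\col(X)+\col(\Xo)$, so every
linear combination of $E$ and $Y$ has rank at most $2r$. The first displayed claim follows
from $SX=0$. The second follows from $\fro{Y}^2\le\fro{EQ+4EQ_\perp}^2=\beta^2+16\alpha^2$.
For the third, note that $\ip{E}{Y}=K$ and apply \eqref{eq:polar} to $2E$ and $Y$.
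\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Since $\alpha\beta\le K/4$, Lemma~\ref{lem:weight} and \eqref{eq:upper} give
\begin{equation}\label{eq:gap}
  \ip{E}{Y}_\calA-\ip{S}{Y}\;\ge\;\big(1-\tfrac54\delta\big)K-\tfrac14(1+\delta)K
  \;=\;\tfrac34(1-2\delta)K .
\end{equation}
The left side vanishes when $w=0$. Hence $K=0$, and $E=0$.
\end{proof}

\section{Necessity of the RIP Constant and the Noise Rate}\label{sec:necessity}

The first example shows that Theorem~\ref{thm:exact} fails above $1/2$. It is a variant
of the examples in \cite{zjsl,zhang,mz}.

\medskip
{\it Example 1:}
Let $n=2$, $r=1$, $w=0$, $\Xo=e_2e_2^\top$ and $1/2<\delta<1$. Choose $\calA$ so that
\[
  \|Z\|_\calA^2=(1+\delta)\fro{Z}^2-\delta(Z_{11}-Z_{22})^2 .
\]
Since $0\le(Z_{11}-Z_{22})^2\le2\fro{Z}^2$, such an operator exists and satisfies
$(2,\delta)$-RIP. For $U=(a,b)^\top$,
\[
  \tfrac1mf(U)=1-\delta^2+(a^2-\delta)^2+b^4+2b^2\big((1+2\delta)a^2-1\big).
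\]
As $(1+2\delta)\delta>1$, the point $(\sqrt\delta,0)^\top$ is a local minimum with $f>0$.
There $\alpha=\delta$ and $\beta=1$, so the bound $\alpha\beta\le K/4$ becomes tight as
$\delta\to1/2$. This explains the weight $4$ in the definition of $Y$.

\medskip
We turn to the noise. Theorem 3.1 of \cite{bns} asserts that if $\delta<1/10$, then with
probability at least $1-10/n^2$ every local minimum has
$\fro{E}\le20\sigma_w\sqrt{\log(n)/m}$. Its proof applies a Gaussian tail bound for a fixed
vector to vectors that depend on the noise. The assertion fails even for $\delta=0$.

\medskip
{\it Example 2:}
Fix $r$ and $\sigma_w=1$, and let $n\to\infty$. Take the $m=n^2$ measurement matrices
$n\,e_ie_j^\top$, which form an exact isometry on all matrices. Let $\Xo=nQ$, where $Q$
projects onto the first $r$ coordinates. Arrange the noise as an $n\times n$ matrix $W$ and
put $N=(W+W^\top)/(2n)$. Then $S=E-N$, so every critical point satisfies
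$(E-N)(nQ+E)=0$. Hence
\[
  \fro{NQ}=\Big\|EQ+\tfrac1n(E-N)E\Big\|_F\le\fro{E}\Big(1+\frac{\fro{E}+\fro{N}}{n}\Big).
\]
Since $\mathbb E\fro{N}^2\le1$, we have $\fro{N}\le\sqrt n$ with probability at least
$1-1/n$. The last $n-r$ rows of $NQ$ contain $r(n-r)$ independent
$\mathcal N(0,\frac1{2m})$ entries, so $\fro{NQ}^2\ge nr/(3m)$ with probability tending to
one. On these two events, for large $n$, either $\fro{E}\ge1$ or the last factor above is at
most $2/\sqrt3$. In both cases
\[
  \fro{E}\ge\tfrac12\sqrt{nr/m}.
\]
This holds at every critical point, including a global minimum, which exists because $f$ is
coercive. It exceeds $20\sqrt{\log(n)/m}$ for large $n$, and it matches \eqref{eq:gauss}
up to a constant.

\section{Conclusion}

Two facts rule out spurious local minima in matrix sensing. Optimality bounds the negative
eigenvalues of $S$ in terms of the smallest eigenvalue $\lambda$ of $U^\top U$. A comparison
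of ranks then bounds $\lambda$ times the part of $\Xo$ missed by $U$ in terms of the error.
Keeping this bound as the product $\alpha\beta$ loses nothing in the extremal example, which
is why the same argument reaches the optimal constant.

\appendix

\section{Proof for the Noisy Case}\label{app:noise}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Inequality \eqref{eq:gap} was derived for arbitrary $w$. By the definition of $S$, its left
side equals $\frac1mw^\top\calA(Y)$, which is at most $\eps(w)\fro{Y}$.
Lemma~\ref{lem:weight} also gives $4\fro{E}\fro{Y}\le4\fro{E}^2+\fro{Y}^2\le5K$. Hence
\[
  \tfrac34(1-2\delta)K\,\fro{E}\le\eps(w)\fro{Y}\fro{E}\le\tfrac54\,\eps(w)K .
\]
If $K=0$ then $E=0$. Otherwise, dividing by $K$ proves \eqref{eq:det}.

For \eqref{eq:gauss}, let $N=\frac1m\sum_iw_iA_i$. Since $\ip{N}{Z}\le\|N\|_2\|Z\|_*$, we
have $\eps(w)\le\sqrt{2r}\,\|N\|_2$. We use a standard net
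\cite[Lemmas 5.2 and 5.4]{versh}: there is a set $\mathcal V$ of at most $9^n$ unit vectors
such that $\|M\|_2\le2\max_{v\in\mathcal V}|v^\top Mv|$ for all symmetric
$M\in\R^{n\times n}$. For each fixed $v\in\mathcal V$, the variable $v^\top Nv$ is a centered
Gaussian of variance $\sigma_w^2\|vv^\top\|_\calA^2/m\le3\sigma_w^2/(2m)$. Its absolute
value therefore exceeds $3\sigma_w\sqrt{n/m}$ with probability at most $2e^{-3n}$. Outside
an event of probability at most $2\cdot9^ne^{-3n}\le2e^{-0.8n}$, we get
$\eps(w)\le6\sqrt2\,\sigma_w\sqrt{nr/m}$. Substitute this into \eqref{eq:det} and use
$10\sqrt2<15$.
\end{proof}

\section{Proof for the High Rank Case}\label{app:high}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
Put $T=\Xo-\Xo_r\succeq0$ and $w=\calA(T)$, so that $y=\calA(\Xo_r)+w$. Let $Z$ be symmetric
with $\rank(Z)\le2r$ and $\fro{Z}\le1$. Split its eigendecomposition as $Z=Z_1+Z_2$, where
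each part has rank at most $r$ and $\fro{Z_1}+\fro{Z_2}\le\sqrt2$. For a unit vector $v$,
apply \eqref{eq:polar} to $vv^\top$ and $Z_j/\fro{Z_j}$ for each nonzero $Z_j$. This is
allowed because $r+1\le2r$, and it gives
\[
  \ip{vv^\top}{Z}_\calA\le\ip{vv^\top}{Z}+\sqrt2\,\delta .
\]
Summing over the eigendecomposition of $T$ yields
$\eps(w)\le\fro{T}+\sqrt2\,\delta\|T\|_*$. Now apply \eqref{eq:det} with $\Xo_r$ as the
ground truth. For $\delta\le1/5$,
\[
  \fro{UU^\top-\Xo}\le\fro{T}+\tfrac{25}{9}\eps(w)
  \le\tfrac{34}{9}\fro{T}+\tfrac{25\sqrt2}{9}\,\delta\|T\|_* ,
\]
and both numerical constants are less than $4$.
\end{proof}

\section{Proof of the Strict Saddle Property}\label{app:saddle}

\begin{proof}[Proof of Theorem~\ref{thm:saddle}]
Let $h=\lambda_{\min}[\frac1m\nabla^2f(U)]$ and $\tau=\ip{P_\perp}{\Xo}\ge0$. The
coefficient of $t^2$ in \eqref{eq:expand} is at least $\frac h2\fro{D}^2$, so
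\eqref{eq:second} is at least $\frac h2\|v\|^2$. With \eqref{eq:first}, this gives
$S\succeq\big(\frac h4-(1+\delta)\lambda\big)P_\perp$. By Lemmas~\ref{lem:weight}
and~\ref{lem:count},
\[
  \big(1-\tfrac54\delta\big)K\le\ip{S}{E}=-\ip{S}{\Xo}
  \le(1+\delta)\lambda\tau-\tfrac14h\tau\le\tfrac14(1+\delta)K-\tfrac14h\tau .
\]
Thus $h\tau\le-3(1-2\delta)K<0$. In particular $\tau>0$ and $\Xo\ne0$. Finally,
$(\Xo)^2\succeq\sigma_+\Xo$ gives
\[
  \sigma_+\tau\le\fro{P_\perp\Xo}^2=\fro{P_\perp E}^2\le K ,
\]
and so $h\le-3(1-2\delta)\sigma_+$.
\end{proof}

\end{document}
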